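# THE DUALITY GAP AND INTERIOR POINTS OF FRACTIONAL ORDER

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A linear programme over convex cones and its dual may both be consistent and yet have different optimal values. The difference is called the duality gap. A duality theorem gives a condition under which the gap is zero.

The theory in infinite-dimensional spaces goes back to Duffin **(9)** and Kretschmer **(13)**. Theorem 3 of **(13)** concerns a consistent programme with a finite value. It asserts that the gap is zero and the dual optimum is attained if a certain cone is closed, and in particular if some feasible point has its slack in the Mackey interior of the constraint cone. Weaker interiority and closedness conditions were found later **(1; 2; 3; 15; 17)**; for recent work see **(12; 22)**. Conditions of this kind force one of the two optima to be attained. The vanishing of the gap by itself amounts to lower semicontinuity of the value function **(17)**. This has been verified under special assumptions on the constraints of one programme **(5; 16)**, and recently by repairing nearly feasible points in a class of transport problems **(6)**.

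Here we show that the regularity may be divided between the programme and its dual. Let $\varphi(t)$ and $\psi(t)$ be the largest advantages which can be gained in the two programmes by violating the constraints by $t$. These are measured on two convex sets, one of which must be weakly compact. For consistent programmes in arbitrary paired spaces, if $\varphi$ and $\psi$ tend to zero, the gap is at most
$$\liminf_{t\to0}\varphi(t)\psi(t)/t .$$
Every programme which satisfies the conclusion of Kretschmer's theorem belongs to the extreme case $\varphi(t)\le t$, $\psi=0$.

In normed spaces paired with their duals this leads to a condition on the two systems of constraints alone. Suppose that the programme is consistent with a finite value, and that the two homogenized systems obey Hölder error bounds with exponents $\theta$ and $\theta'$. Then the gap is zero if $\theta+\theta'>1$. An interior point supplies the exponent $1$, so the usual hypothesis may be replaced by two interior points "of fractional order." Neither optimum need then be attained, but we find the best exponent for the size of nearly optimal dual elements. We also determine exactly which pairs of moduli exclude a gap, and do the same for systems of exponents when the variables and constraints fall into several blocks.

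Several of the tools are borrowed. Hölder error bounds for a single conic system are studied in **(14; 19)**. Regularizing both programmes at once is a device of **(10; 20)**, and the passage from a modulus to a bounded linear functional in Theorem 1 is familiar in optimal recovery **(8)**. To my knowledge the product bound, the resulting criteria, and their necessity are new.

Section 2 collects four lemmas. The bound for the gap is proved in § 3, and normed spaces are treated in § 4. Section 5 shows that the results are sharp and applies them to games with discontinuous kernels.

**2. Preliminary lemmas.** We use the terminology of **(13)**, but denote every pairing by $\langle\ ,\ \rangle$. The words "closed," "compact," and "continuous" refer to the weak topologies of the pairings. If $S$ is a set, $S^+$ consists of the elements of the paired space which are non-negative on $S$. A closed convex cone satisfies $S^{++}=S$ (**13**, Lemma 2).

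A *rate* is a positive function $f$ on $(0,1]$ such that $f(t)$ is non-decreasing, $f(t)/t$ is non-increasing, and $f(t)\to0$ as $t\to0$. Rates are continuous. The functions $t^\theta$ $(0<\theta\le1)$ are rates.

LEMMA 1. *Let $S$ and $T$ be non-empty convex sets in separated locally convex spaces, with $T$ compact. Let $L$ be a real function on $S\times T$ which is affine and continuous in each variable. Then $\inf_S\max_T L=\max_T\inf_S L$.*

*Proof.* This is a case of the minimax theorem of **(18)**. The maximum on the right exists because $\inf_S L$ is upper semicontinuous.

LEMMA 2. *Let $S$ be a convex cone in a normed space $E$, and let $z\in E$, $y\in E^*$. Then*
$$\operatorname{dist}(z,S)=\max\{-\langle z,w\rangle;\ w\in S^+,\ \|w\|\le1\},$$
$$\operatorname{dist}(y,S^+)=\sup\{-\langle x,y\rangle;\ x\in S,\ \|x\|\le1\}.$$

*Proof.* For the first formula apply Lemma 1 to $\langle x-z,w\rangle$, where $x\in S$ and $\|w\|\le1$. In the second, the right side $\eta$ is clearly no larger than the left. Since $\langle x,y\rangle+\eta\|x\|\ge0$ on $S$, Lemma 1 applied to $\langle x,y+y'\rangle$ gives a $y'$ with $\|y'\|\le\eta$ and $y+y'\in S^+$.

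The next proof uses a discretization which is standard in interpolation theory **(11)**.

LEMMA 3. *Suppose that $f(t)$ and $h(t)=t/f(t)$ are both rates. Then there are positive sequences $a_n$, $c_n$ $(n\ge0)$ with $a_{n+1}\le a_n/2$ and $c_{n+1}\le c_n/2$ such that, for $0<t\le1$,*
$$\inf_n\,(t/a_n+2c_n)\le5f(t),\qquad \inf_n\,(t/c_n+2a_n)\le5h(t).$$

*Proof.* Put $t_0=1$, and let $t_{n+1}$ be the largest $t$ with $f(t)\le f(t_n)/2$ and $h(t)\le h(t_n)/2$. Then $t_{n+1}\le t_n/4$, and by continuity one of the two inequalities is an equality at $t_{n+1}$. Put $c_n=f(t_n)$ and $a_n=h(t_n)$.

Let $t_{n+1}\le t\le t_n$. If $c_{n+1}=c_n/2$, then $c_n/2\le f(t)\le c_n$ and $a_{n+1}\le h(t)\le a_n$. Hence
$$t/a_n+2c_n\le5f(t),\qquad t/c_{n+1}+2a_{n+1}\le4h(t).$$
If $a_{n+1}=a_n/2$, interchange $f$ and $h$.

Consider a finite directed graph in which each arc $u\to v$ carries a number $\theta_{uv}\in(0,1)$. The *gain* of a simple directed cycle is the product of $\theta_{uv}/(1-\theta_{uv})$ over its arcs.

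LEMMA 4. (a) *If every cycle has gain greater than $1$, there are numbers $\rho_v>0$ with $(1-\theta_{uv})\rho_v<\theta_{uv}\rho_u$ on every arc.*

(b) *If a cycle has gain at most $1$, there are numbers $\rho_v>0$ with $(1-\theta_{uv})\rho_v\ge\theta_{uv}\rho_u$ on every arc of that cycle.*

*Proof.* (a) Give each arc the length $\log(\theta_{uv}/(1-\theta_{uv}))-\epsilon$, where $\epsilon>0$ is so small that all cycles have positive length. Let $\log\rho_v$ be the least length of a walk ending at $v$, the empty walk being allowed. The minimum exists, since deleting a cycle shortens a walk. Then $\log\rho_v$ is at most $\log\rho_u$ plus the length of $u\to v$.

(b) Start at any vertex and define the $\rho_v$ so that equality holds on all arcs but the last. The inequality on the last arc is the hypothesis.

**3. The gap of a programme in paired spaces.** Let $X$ be paired with $Y$, and $Z$ with $W$. A *programme* $(A,P,Q,y_0,z_0)$ consists of a continuous linear map $A:X\to Z$, closed convex cones $P\subset X$ and $Q\subset Z$, and elements $y_0\in Y$, $z_0\in Z$. Put
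$$M=\inf\{\langle x,y_0\rangle;\ x\in P,\ Ax-z_0\in Q\},$$
$$N=\sup\{\langle z_0,w\rangle;\ w\in Q^+,\ y_0-A^*w\in P^+\}.$$
Elements which satisfy the constraints are *feasible*. A programme is *consistent* if it has a feasible element, and *convergent* if its *value* $M$ is attained. The *dual* programme is $(-A^*,Q^+,P^+,-z_0,-y_0)$, which differs from that of **(13)** only in the placing of signs. Its value is $-N$, and its own dual is the original programme. We always have $N\le M$, so both numbers are finite if both programmes are consistent. Write
$$L(x,w)=\langle x,y_0\rangle+\langle z_0-Ax,w\rangle .$$

The homogenized constraints define the cones
$$F=\{(x,r);\ x\in P,\ r\ge0,\ Ax-rz_0\in Q\},$$
$$F'=\{(w,s);\ w\in Q^+,\ s\ge0,\ sy_0-A^*w\in P^+\}.$$
If the programme is consistent with a finite value, and $\nu$ is a real number with $\nu\ge N$, then
$$rM\le\langle x,y_0\rangle\ \text{ on }F,\qquad \langle z_0,w\rangle\le s\nu\ \text{ on }F'.\tag{3.1}$$
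For $r,s>0$ this follows on division. Let $\bar x$ be feasible. If $r=0$, all the points $\bar x+nx$ are feasible, so $\langle x,y_0\rangle\ge0$. If $s=0$, then $\langle z_0,w\rangle\le\langle\bar x,A^*w\rangle\le0$.

Now fix convex sets $B\subset P$ and $C\subset Q^+$, each containing $0$. We measure the violation of the constraints by
$$\delta(x,r)=\sup_{w\in C}\langle rz_0-Ax,w\rangle,\qquad \eta(w,s)=\sup_{x\in B}\langle x,A^*w-sy_0\rangle .$$
For real $\mu,\nu$ and $t>0$ define
$$\varphi_\mu(t)=\sup\{r\mu-\langle x,y_0\rangle;\ x\in B,\ 0\le r\le1,\ \delta(x,r)\le t\},$$
$$\psi_\nu(t)=\sup\{\langle z_0,w\rangle-s\nu;\ w\in C,\ 0\le s\le1,\ \eta(w,s)\le t\}.$$
All four functions take values in $[0,\infty]$. We write $\varphi=\varphi_M$ when $M$ is finite and $\psi=\psi_N$ when $N$ is finite.

The first theorem is a quantitative counterpart of (**13**, Theorem 2). It produces nearly feasible dual elements together with a bound on their size.

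THEOREM 1. *Let $C$ be compact and let $p=\varphi_\mu(t)$ be finite. Then there is a $w\in(p/t)C$ with $\eta(w,1)\le p$ and $\langle z_0,w\rangle\ge\mu-p$.*

*Proof.* The set $S=\{(x,\rho);\ \rho\ge1,\ x\in\rho B\}$ is convex. Let $(x,\rho)\in S$ and put $\lambda=\rho+\delta(x,1)/t$, which is finite because $C$ is compact. Then $x/\lambda\in B$, $1/\lambda\le1$, and $\delta(x/\lambda,1/\lambda)\le t$. Hence
$$\mu-\langle x,y_0\rangle\le\lambda p=\rho p+(p/t)\,\delta(x,1).$$
This says that the maximum of $L(x,w)+\rho p$ over $w\in(p/t)C$ is at least $\mu$. By Lemma 1 a single $w\in(p/t)C$ satisfies $L(x,w)+\rho p\ge\mu$ on all of $S$.

The point $(0,1)$ gives $\langle z_0,w\rangle\ge\mu-p$. For $x\in B$ use the point $(\rho x,\rho)$, divide by $\rho$, and let $\rho\to\infty$. The result is $\langle x,A^*w-y_0\rangle\le p$.

THEOREM 2. *Let one of the sets $B$, $C$ be compact. Whenever $\varphi_\mu(t)$ and $\psi_\nu(t)$ are finite,*
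$$\mu-\nu\le\frac{\varphi_\mu(t)\psi_\nu(t)}{t}+\varphi_\mu(t)+\psi_\nu(t).$$
*In particular, if the programme and its dual are consistent and $\varphi(t)$, $\psi(t)$ tend to zero with $t$, then*
$$0\le M-N\le\liminf_{t\to0}\frac{\varphi(t)\psi(t)}{t}.\tag{3.2}$$

*Proof.* Passing to the dual programme, with $(B,C,\mu,\nu)$ replaced by $(C,B,-\nu,-\mu)$, interchanges $\varphi_\mu$ and $\psi_\nu$. We may therefore suppose that $C$ is compact. Take $p$ and $w$ from Theorem 1 and put $\lambda=1+p/t$. Then $w/\lambda\in C$ and $\eta(w/\lambda,1/\lambda)\le p/\lambda\le t$. Consequently
$$\mu-p-\nu\le\langle z_0,w\rangle-\nu\le\lambda\psi_\nu(t).$$
This is the first assertion. The second follows with $\mu=M$, $\nu=N$.

The next theorem locates the classical results within Theorem 2. Its first assertion is a form of the known equivalence between calmness and the existence of a multiplier; compare **(4; 17)**.

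THEOREM 3. *For a consistent programme with a finite value the following are equivalent.*

(a) *The dual programme is convergent and $N=M$.*

(b) *For some $B$ with $B^+=P^+$ and some compact $C$, $\liminf_{t\to0}\varphi(t)/t<\infty$.*

*When these hold, $B$ and a compact $C$ can be chosen so that $\varphi(t)\le t$ and $\psi=0$. They hold if there is an $x_0\in P$ such that $q_0=Ax_0-z_0$ lies in the Mackey interior of $Q$.*

*Proof.* Assume (b), say $\varphi(t_n)\le Kt_n$ with $t_n\to0$. The elements $w_n$ given by Theorem 1 lie in $KC$, so they have a cluster point $w\in Q^+$. It satisfies $y_0-A^*w\in B^+=P^+$ and $\langle z_0,w\rangle\ge M$. This proves (a).

Assume (a), and let $\bar w$ attain $N$. Take $B=P$ and let $C$ be the segment from $0$ to $\bar w$. For $x\in P$ we have $rM-\langle x,y_0\rangle\le\langle rz_0-Ax,\bar w\rangle$, so $\varphi(t)\le t$. Since $P$ is a cone, $\eta(w,s)\le t$ implies $sy_0-A^*w\in P^+$. Thus $\psi=0$ by (3.1).

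For the last assertion take $B=P$ and $C=\{w\in Q^+;\ \langle q_0,w\rangle\le1\}$. This set is closed, and its elements are bounded below by $-1$ on the Mackey neighbourhood $Q-q_0$ of zero. It is therefore compact. Every non-zero $w\in Q^+$ has $\langle q_0,w\rangle>0$, so $\delta(x,r)\le t$ implies $Ax-rz_0+tq_0\in Q^{++}=Q$. Thus $(x+tx_0,r+t)\in F$, and (3.1) gives $\varphi(t)\le t(\langle x_0,y_0\rangle-M)$.

COROLLARY 3.1. *If $M=N$ is finite and either programme is convergent, then $B$ and $C$ can be chosen so that (3.2) applies and its right side is zero.*

*Proof.* Apply Theorem 3 to the programme or to its dual.

**4. Programmes in normed spaces.** In this section $X$ and $Z$ are normed spaces, $Y=X^*$, and $W=Z^*$. Let $B$ and $C$ be the parts of $P$ and $Q^+$ in the closed unit balls. Then $C$ is compact, and by Lemma 2
$$\delta(x,r)=\operatorname{dist}(Ax-rz_0,Q),\qquad\eta(w,s)=\operatorname{dist}(sy_0-A^*w,P^+).$$
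Give the pair $(x,r)$ the norm $\max(\|x\|,|r|)$, and treat $(w,s)$ likewise. The *error moduli* are
$$e(t)=\sup\{\operatorname{dist}((x,r),F);\ x\in B,\ 0\le r\le1,\ \delta(x,r)\le t\},$$
$$e'(t)=\sup\{\operatorname{dist}((w,s),F');\ w\in C,\ 0\le s\le1,\ \eta(w,s)\le t\}.$$
They do not exceed $1$, and they involve neither $M$ nor $N$. For a consistent programme with a finite value, (3.1) gives
$$\varphi(t)\le(\|y_0\|+|M|)\,e(t).\tag{4.1}$$
The case $e(t)=O(t)$ is therefore settled by Theorem 3. In the next theorem, as in (**13**, Theorem 3), the consistency of the dual is part of the conclusion.

THEOREM 4. *Let the programme be consistent and have a finite value. Suppose that $e=O(f)$ and $e'=O(g)$, where $f$ and $g$ are rates with*
$$\liminf_{t\to0}f(t)g(t)/t=0.\tag{4.2}$$
*Then the dual programme is consistent and $N=M$. Moreover, there is a constant $K$ such that, whenever $f(t)g(t)/t$ is sufficiently small, some feasible $w$ satisfies*
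$$\|w\|\le Kf(t)/t,\qquad\langle z_0,w\rangle\ge M-Kf(t)g(t)/t.$$

*Proof.* Let $0<t\le1$. The positive constants $K_1,K_2,K_3$ below do not depend on $t$. By (4.1), $p=\varphi(t)\le K_1f(t)$. Take $w$ from Theorem 1 and put $\lambda=1+p/t$. Since $f(t)/t\ge f(1)$, we have $\lambda\le K_2f(t)/t$. The pair $(w/\lambda,1/\lambda)$ is admitted in the definition of $e'(t)$, so
$$\operatorname{dist}((w,1),F')\le\lambda e'(t).$$
Hence some $(w',s')\in F'$ lies within $d=K_3f(t)g(t)/t$ of $(w,1)$.

Suppose $d\le\frac12$. Then $s'\ge\frac12$, so $w'/s'$ is feasible and has norm at most $2\lambda$. Also
$$\langle z_0,w'\rangle-s'M\ge-p-(\|z_0\|+|M|)\,d.$$
Divide by $s'$ and note that $f(t)\le f(t)g(t)/(tg(1))$. This proves the last assertion. Together with (4.2) it shows that the dual is consistent and $N\ge M$.

Let $0<\theta\le1$. A feasible $x_0$ will be called *interior of order $\theta$* if there is a constant $K$ such that
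$$Ax-rz_0+Kt^\theta(Ax_0-z_0)\in Q$$
whenever $x\in B$, $0\le r\le1$, $0<t\le1$, and $\delta(x,r)\le t$. Similarly, a feasible $w_0$ is interior of order $\theta'$ if
$$sy_0-A^*w+Kt^{\theta'}(y_0-A^*w_0)\in P^+$$
whenever $w\in C$, $0\le s\le1$, $0<t\le 1$, and $\eta(w,s)\le t$. If $Ax_0-z_0$ is in the norm interior of $Q$, then $x_0$ is interior of order $1$. The definition does not, however, require the cones to have interior points.

COROLLARY 4.1. *Suppose that the programme and its dual have interior points of orders $\theta$ and $\theta'$, where $\theta+\theta'>1$. Then $M=N$, and there are feasible elements $w_\epsilon$ with*
$$\langle z_0,w_\epsilon\rangle\ge M-\epsilon,\qquad\|w_\epsilon\|=O\big(\epsilon^{-(1-\theta)/(\theta+\theta'-1)}\big)\quad(\epsilon\to0).$$

*Proof.* The first inclusion says that $(x,r)+Kt^\theta(x_0,1)\in F$. Hence $e(t)=O(t^\theta)$, and likewise $e'(t)=O(t^{\theta'})$. Apply Theorem 4, taking $t^{\theta+\theta'-1}$ proportional to $\epsilon$.

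Different parts of a programme may have different exponents. Suppose that $X$, $P$ are finite products of normed spaces $X_j$ and cones $P_j$ $(j\in J)$, and that $Z$, $Q$ are finite products of $Z_i$ and $Q_i$ $(i\in I)$, with $I$ and $J$ disjoint. Put
$$\delta_i=\operatorname{dist}((Ax-z_0)_i,Q_i),\qquad\eta_j=\operatorname{dist}((y_0-A^*w)_j,P_j^+).$$
Let $\mathcal G$ be a directed graph on $I\cup J$ whose arcs have the form $i\to j$ or $j\to i$ and carry exponents in $(0,1)$. We say that the programme *obeys* $\mathcal G$ if, for some $K$ and all $x\in P$, $w\in Q^+$,
$$\operatorname{dist}((x,1),F)\le K\Big[\sum_i\delta_i+\sum_{i\to j}\delta_i^{\theta_{ij}}(1+\|x_j\|)^{1-\theta_{ij}}\Big],\tag{4.3}$$
$$\operatorname{dist}((w,1),F')\le K\Big[\sum_j\eta_j+\sum_{j\to i}\eta_j^{\theta_{ji}}(1+\|w_i\|)^{1-\theta_{ji}}\Big].\tag{4.4}$$
A cycle with two arcs has gain greater than $1$ exactly when its exponents have sum greater than $1$. The following extension has the form of the small-gain conditions of control theory **(7)**.

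THEOREM 5. *Let the programme be consistent, have a finite value, and obey a graph in which every cycle has gain greater than $1$. Then the dual programme is consistent and $N=M$.*

*Proof.* Take the numbers $\rho_v$ of Lemma 4(a). Choose $\gamma>0$ smaller than every $\rho_v$ and every difference $\theta_{uv}\rho_u-(1-\theta_{uv})\rho_v$. For $T\ge1$ let
$$B_T=\{x\in P;\ \|x_j\|\le T^{\rho_j}\text{ for all }j\},\qquad C_T=\{w\in Q^+;\ \|w_i\|\le T^{\rho_i}\text{ for all }i\}.$$
Put $D(x)=\sum T^{\rho_i}\delta_i$ and $D'(w)=\sum T^{\rho_j}\eta_j$. Lemmas 1 and 2, applied to $L$ on $B_T\times C_T$, give
$$\inf_{B_T}\,[\langle x,y_0\rangle+D(x)]=\max_{C_T}\,[\langle z_0,w\rangle-D'(w)].\tag{4.5}$$

For $x\in B_T$ we have $\delta_i\le T^{-\gamma}D$. On an arc $i\to j$ with exponent $\theta$ we have
$$\delta_i^{\theta}(1+\|x_j\|)^{1-\theta}\le2D^\theta\,T^{(1-\theta)\rho_j-\theta\rho_i}\le2T^{-\gamma}(1+D).$$
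The corresponding estimates hold on $C_T$. Fix a real $\nu\ge N$. By (3.1), (4.3), and (4.4), there is a $K'$ independent of $T$ such that
$$M-\langle x,y_0\rangle\le K'T^{-\gamma}(1+D(x))\quad\text{on }B_T,$$
$$\langle z_0,w\rangle-\nu\le K'T^{-\gamma}(1+D'(w))\quad\text{on }C_T.$$
Once $K'T^{-\gamma}\le1$, the left side of (4.5) is at least $M-K'T^{-\gamma}$ and the right side is at most $\nu+K'T^{-\gamma}$. Letting $T\to\infty$ gives $M\le\nu$. Since this holds for every real $\nu\ge N$, the number $N$ is finite and equals $M$.

Neither criterion can be weakened.

THEOREM 6. (a) *If the rates $f$, $g$ fail to satisfy (4.2), there is a programme with $e=O(f)$, $e'=O(g)$, $M=1$, and $N=\frac12$. If $f=t^\theta$ and $g=t^{\theta'}$ with $\theta+\theta'\le1$, this programme and its dual have interior points of orders $\theta$ and $\theta'$.*

(b) *If $\mathcal G$ has a cycle of gain at most $1$, there is a programme obeying $\mathcal G$ with $M=1$ and $N=\frac12$.*

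*In both cases the spaces may be taken to be Hilbert sequence spaces, and the cones their positive cones.*

The proof is given in 5.1 and 5.3.

**5. Examples.** 5.1. *The necessity of the product condition.* We use a weighted form of Wald's game of naming the larger integer **(21)**. Let $X=Z=l_2$, with indices $n\ge0$, and let $P=Q$ be the positive cone. Let $a_n$, $c_n$ be positive, with $a_{n+1}\le qa_n$ and $c_{n+1}\le qc_n$ for some $q<1$, and put $b=1/(1-q)$. Let $1\ge\epsilon_0\ge\epsilon_1\ge\dots>0$. Write
$$\xi_m=c_mx_m,\qquad\omega_n=a_nw_n,\qquad\Xi=\sum\xi_m,\qquad\Omega=\sum\omega_n.$$
Take $y_0=(c_m)$, $z_0=(a_n)$, and the Hilbert–Schmidt operator given by
$$(Ax)_n=a_n\Big(\Xi+\sum_{m\ge n}\epsilon_m\xi_m\Big),\qquad(A^*w)_m=c_m\Big(\Omega+\epsilon_m\sum_{n\le m}\omega_n\Big).$$
The objectives are $\Xi$ and $\Omega$. An $x\in P$ is feasible exactly when $\Xi\ge1$, so $M=1$. Fix $x_0\in P$ with $\Xi=2$, so that $Ax_0-z_0\ge z_0$. The element $w_0=0$ is feasible for the dual. Put
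$$\lambda(t)=\inf_n\,(t/a_n+b\epsilon_nc_n),\qquad\lambda'(t)=\inf_n\,(t/c_n+b\epsilon_na_n).$$

Let $x\in B$ and $\delta(x,r)\le t$. The $n$th coordinate of $Ax-rz_0$ is at least $-t$, so $r-\Xi\le t/a_n+b\epsilon_nc_n$ for every $n$. Hence
$$Ax-rz_0+\lambda(t)(Ax_0-z_0)\in Q.\tag{5.1}$$

Let $w\in C$ and $\eta(w,s)\le t$, and put $v_m=(A^*w)_m/c_m-s$. For $m\le n$ we have $v_m\le t/c_m\le t/c_n$. For $m>n$,
$$v_m\le(1+\epsilon_n)\Omega-s=v_n+\epsilon_n\sum_{l>n}\omega_l\le t/c_n+b\epsilon_na_n.$$
Hence
$$sy_0-A^*w+\lambda'(t)\,y_0\in P^+.\tag{5.2}$$
As in Corollary 4.1, it follows that $e=O(\lambda)$ and $e'=O(\lambda')$.

Suppose now that $f$ and $g$ fail to satisfy (4.2). Then $h=t/f$ is $O(g)$, so it tends to zero and is a rate. Take $a_n$, $c_n$ from Lemma 3, with $q=\frac12$ and all $\epsilon_n=1$. Then $\lambda\le5f$ and $\lambda'\le5h=O(g)$. The dual constraints reduce to $2\Omega\le1$, so $N=\frac12$. In view of (5.1) and (5.2), this proves Theorem 6(a).

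5.2. *Programmes beyond the one-sided conditions.* Let $0<\theta,\theta'<1$ and $\gamma=\theta+\theta'-1>0$. Put
$$t_n=2^{-n},\qquad a_n=t_n^{1-\theta},\qquad c_n=t_n^{1-\theta'},\qquad\epsilon_n=t_n^\gamma,$$
and call the resulting programme of 5.1 $\Pi_1(\theta,\theta')$. Choosing $n$ with $t_{n+1}<t\le t_n$, we find $\lambda=O(t^\theta)$ and $\lambda'=O(t^{\theta'})$. Thus Corollary 4.1 applies and $N=M=1$.

Let $w$ be feasible with $\|w\|\le T$, where $T\ge1$. Let $n$ be the least index with $bTa_n\le\frac12$. Then $a_n\ge1/(4bT)$ and $\sum_{l>n}\omega_l\le\frac12$. The $n$th dual constraint gives $(1+\epsilon_n)\Omega\le1+\epsilon_n/2$, so
$$M-\langle z_0,w\rangle\ge\epsilon_n/4\ge\tfrac14(4bT)^{-\gamma/(1-\theta)}.$$
The dual is therefore not convergent, and the exponent in Corollary 4.1 is best possible.

Next let $\Pi_2(\theta,\theta')$ be the programme of minimizing $u+\sum c_nx_n$ over real $u\ge0$ and $x\ge0$ in $l_2$, subject to
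$$a_nu+t_nx_n\ge a_n\qquad(n\ge0),$$
with $Z=l_2$. A point of $B$ which violates the homogenized constraints by at most $t$ satisfies $r-u\le\inf_n(t+t_n)/a_n=O(t^\theta)$. Hence $(2,0)$ is interior of order $\theta$.

The homogenized dual constraints are $\sum a_nw_n\le s$ and $t_nw_n\le sc_n$. If $w\in C$ and $\eta(w,s)\le t\le1$, the first is violated by at most $t^{\theta'}$, and the others by at most $\min(t,t_n)\le t^{\theta'}c_n$. Hence $0$ is interior of order $\theta'$, and there is no gap. If the objective is changed to $u$, however, the value is $1$, while the only feasible dual element is $0$. The same constraints then give a gap.

Finally form the direct sum of $\Pi_1(\theta,\theta')$, $\Pi_2(\theta,\theta')$, and the duals of $\Pi_1(\theta',\theta)$, $\Pi_2(\theta',\theta)$. Values add under direct sums, and interior points of a common order combine to one of that order. So Corollary 4.1 applies to the sum. Yet neither the sum nor its dual is convergent, and a finite gap can be produced by changing $y_0$ alone or $z_0$ alone. Thus the sum satisfies no condition which implies attainment on either side. Nor does either of its systems of constraints satisfy a condition which excludes a gap for all objectives.

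5.3. *The necessity of the cycle condition.* Take a cycle of gain at most $1$ and the numbers $\rho_v$ of Lemma 4(b). Assign to each vertex of the cycle the space $l_2$ with its positive cone, and to the other vertices the zero space. Below, $i$ and $j$ range over the cycle. Put
$$\xi_m=\sum_j2^{-m\rho_j}x_{jm},\qquad\omega_n=\sum_i2^{-n\rho_i}w_{in},$$
and define $\Xi$, $\Omega$ as before. The programme is to minimize $\Xi$ subject to
$$2^{-n\rho_i}\Big(\Xi+\sum_{m\ge n}\xi_m-1\Big)\ge0\quad\text{for all }i,n.$$
Its dual is to maximize $\Omega$ subject to
$$2^{-m\rho_j}\Big(1-\Omega-\sum_{n\le m}\omega_n\Big)\ge0\quad\text{for all }j,m.$$
Thus $M=1$ and $N=\frac12$.

Let $b=\max_v(1-2^{-\rho_v})^{-1}$. For $x\in P$ the pair $(x,\min(1,\Xi))$ lies in $F$. Hence, for every $n$,
$$\operatorname{dist}((x,1),F)\le\max(1-\Xi,0)\le\min_i2^{n\rho_i}\delta_i+b\sum_j2^{-n\rho_j}\|x_j\|.\tag{5.3}$$
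Let $E$ be the expression in brackets in (4.3). If $E=0$, then $x$ is feasible. Otherwise let $n\ge0$ be the least integer with $2^{-n\rho_j}(1+\|x_j\|)\le E$ for all $j$. The sum in (5.3) is then at most a constant multiple of $E$.

If $n=0$, the minimum in (5.3) is at most $E$. If $n>0$, some $j$ has $1+\|x_j\|>2^{(n-1)\rho_j}E$. Let $i\to j$ be the arc of the cycle which enters $j$, and let $\theta$ be its exponent. Then
$$E\ge\delta_i^\theta\,\big(2^{(n-1)\rho_j}E\big)^{1-\theta}\ge\big(2^{(n-1)\rho_i}\delta_i\big)^\theta E^{1-\theta},$$
so $2^{n\rho_i}\delta_i\le2^{\rho_i}E$. This proves (4.3).

For $w\in Q^+$ the pair $(w,\max(1,2\Omega))$ lies in $F'$, and for every $m$
$$\max(2\Omega-1,0)\le\min_j2^{m\rho_j}\eta_j+b\sum_i2^{-m\rho_i}\|w_i\|.$$
The same argument, with the arcs $j\to i$, gives (4.4). This proves Theorem 6(b).

5.4. *The constant and the compactness assumption in Theorem 2.* Let $0<\theta<1$ and
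$$P=\{(x_1,x_2,x_3);\ x_1,x_2\ge0,\ 0\le x_3\le x_1^\theta x_2^{1-\theta}\}.$$
Let $Q$ be the positive quadrant, $Ax=(-x_1,-x_3)$, $z_0=(0,-1)$, and $y_0=(0,0,-1)$. Then $M=0$. An element $w\ge0$ is feasible exactly when $w_2\ge1$, so $N=-1$.

Take $B=P\cap[0,1]^3$, $C=[0,1]^2$, and $t\le1$. Since $\delta(x,r)\ge x_1$, we have $\varphi(t)\le t^\theta$. Testing $\eta(w,s)\le t$ at the point $(\theta t,1,(\theta t)^\theta)$ gives $(s-w_2)(\theta t)^\theta\le(1+\theta)t$. Hence $\psi(t)\le(1+\theta)\theta^{-\theta}t^{1-\theta}$, and
$$\varphi(t)\psi(t)/t\le(1+\theta)\theta^{-\theta}.$$
The right side tends to $1=M-N$ as $\theta\to0$. So no constant factor smaller than $1$ can be placed on the right of (3.2).

Now take the formulas of 5.1 with $a_n=c_n=\epsilon_n=1$, $X=W=l_1$, and $Y=Z=l_\infty$, each space having its positive cone. Let $B=C$ be the positive part of the unit ball of $l_1$. Then $\delta=\max(r-\Xi,0)$ and $\eta=\max(2\Omega-s,0)$. Thus $\varphi(t)\le t$ and $\psi(t)\le t/2$, although $M-N=\frac12$. The compactness assumption therefore cannot be omitted.

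5.5. *Games with discontinuous kernels.* In (**13**, 5.6) the duality theorem is used to prove Ville's theorem on continuous games. Corollary 4.1 applies to kernels with jumps. Let $\Gamma$ be the circle obtained by identifying the ends of $[-1,1]$, and let $\mathcal D$ be the set of probability densities in $L_2(\Gamma)$. For a kernel $k$ put $(Ax)(\sigma)=\int k(\sigma,\tau)x(\tau)\,d\tau$ and
$$V_1=\sup_{x\in\mathcal D}\inf_{w\in\mathcal D}\langle Ax,w\rangle,\qquad V_2=\inf_{w\in\mathcal D}\sup_{x\in\mathcal D}\langle Ax,w\rangle .$$
Norms are those of $L_2$, and $u_+$ is the positive part of $u$.

THEOREM 7. *Let $0<\alpha,\beta\le1$. Let $k$ be a real Borel function on $\Gamma\times\Gamma$ which is bounded below and whose sections $k(\sigma,\cdot)$, $k(\cdot,\tau)$ are uniformly bounded in $L_2$. Suppose that, for all $\sigma$, $\tau$ and $0<h\le1$,*
$$\|(k(\sigma+h,\cdot)-k(\sigma,\cdot))_+\|\le Kh^\alpha,\qquad\|(k(\cdot,\tau)-k(\cdot,\tau+h))_+\|\le Kh^\beta.$$
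*If $\alpha\beta>\frac14$, then $V_1=V_2$. If $\alpha\beta\le\frac14$, there is a bounded kernel satisfying these conditions with $V_1=1$ and $V_2=2$.*

The conditions are one-sided. For instance, they hold with $\alpha=\beta=1$ for a saw-tooth function of $\tau-\sigma$ which decreases linearly and jumps upward.

*Proof.* After adding a constant to $k$ and enlarging $K$, we may suppose that $k\ge1$, $K\ge1$, and all sections have norm at most $K$. Let $P=Q$ be the positive cone of $L_2$ and let $y_0=z_0=1$. The inner extrema in $V_1$ and $V_2$ are $\operatorname{ess\,inf}Ax$ and $\operatorname{ess\,sup}A^*w$. Rescaling $x$ and $w$ therefore gives $V_1=1/M$ and $V_2=1/N$. The elements $x_0=1$ and $w_0=0$ are feasible, and both have slack at least $1$.

Let $x\in B$, $0\le r\le1$, and $u=r-Ax$, and suppose that $\|u_+\|\le t$. Then $u\le K$, and by Schwarz's inequality $u(\sigma+h)\ge u(\sigma)-Kh^\alpha$. If $u(\sigma)=\lambda>0$, it follows that $u\ge\lambda/2$ on an arc of length $(\lambda/2K)^{1/\alpha}\le1$. Hence
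$$t^2\ge(\lambda/2)^2(\lambda/2K)^{1/\alpha}.$$
Thus $x_0$ is interior of order $2\alpha/(2\alpha+1)$. The same argument for $A^*w-s$ shows that $w_0$ is interior of order $2\beta/(2\beta+1)$. The sum of the orders exceeds $1$ exactly when $4\alpha\beta>1$, and Corollary 4.1 then gives $V_1=V_2$.

For the converse we may increase $\alpha$ and $\beta$ within $(0,1]$ until $\alpha\beta=\frac14$. Let $\chi$ be $1$ on $[0,1]$, $0$ on $[2,\infty)$, and linear in between. Put
$$k(\sigma,\tau)=1+\chi(|\tau|/|\sigma|^{2\alpha})\quad(\sigma\ne0),\qquad k(0,\tau)=1.$$
For $x,w\in\mathcal D$ we have $(Ax)(\sigma)\to1$ as $\sigma\to0$, and $(A^*w)(\tau)\to2$ as $\tau\to0$. Since $1\le k\le2$, this gives $V_1=1$ and $V_2=2$.

The derivatives of $k$ vanish outside the region $|\sigma|^{2\alpha}\le|\tau|\le2|\sigma|^{2\alpha}$. In that region $|\partial_\sigma k|\le4\alpha/|\sigma|$ and $|\partial_\tau k|\le2/|\tau|$. Consequently
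$$\|\partial_\sigma k(\sigma,\cdot)\|=O(|\sigma|^{\alpha-1}),\qquad\|\partial_\tau k(\cdot,\tau)\|=O(|\tau|^{\beta-1}).$$
The sections are continuous in $L_2$ at $0$ and depend only on $|\sigma|$ or $|\tau|$. Integration now shows that they satisfy Hölder conditions on $\Gamma$ of orders $\alpha$ and $\beta$, as required.
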